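# UNDERSMOOTHING, MEMORY, AND LINEAR APPROXIMATION IN FUNCTIONAL ESTIMATION

Claude

*Autonomous unpublished manuscript*

Abbreviated Title: Undersmoothing and Memory

## SUMMARY

Newey, Hsieh, and Robins (1998) asked which functionals can be estimated $\sqrt n$-consistently without undersmoothing. We study a version of this question that applies to every estimator, by counting the bits it carries between i.i.d. observations. Our main theorem shows that, at any distribution, the response of a procedure with little memory to uniformly small perturbations is controlled by a single linear smoother.

We apply it to models of densities between $1/2$ and $3/2$. In any convex symmetric model, for a strongly convex functional with a quadratic remainder, no estimator improves on first order bias correction by more than the square of its memory, up to logarithms. In orthosymmetric models we obtain necessary and sufficient conditions. A diagonal quadratic functional with bounded weights can be estimated at nearly the $\sqrt n$ rate with subpolynomial memory if and only if its influence functions have Kolmogorov widths at most $k^{-1/2+o(1)}$. All functionals with bounded $L^2$ derivatives of every order can be estimated efficiently with subpolynomial memory if and only if a series estimator of the density attains the rate $n^{-1/4+o(1)}$. Attaining that rate by a nonlinear method is not enough.

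*Key words and phrases.* Functional estimation, undersmoothing, influence function, memory, Kolmogorov width, sparsity.

## 1. Introduction

Newey, Hsieh, and Robins (1998), hereafter NHR, gave two routes to $\sqrt n$-consistency without undersmoothing. One adds an influence function correction to a plug-in estimator. The other builds the correction into a linear smoother and requires a smooth influence function. In general both need a nonparametric estimator that converges faster than $n^{-1/4}$. NHR ended by asking whether their conditions are intrinsic, and which functionals can be estimated without undersmoothing.

An obstacle is that undersmoothing describes a bandwidth, and an arbitrary estimator has none. We therefore use a quantity that every estimator has. An undersmoothed estimator keeps track of features of the data that are too noisy to help in estimating the density, which suggests counting the bits that are kept. For a broad class of quadratic functionals we show that the two notions give the same answer. The polynomial rates attainable with subpolynomial memory are those given by the NHR remainder bound for a plug-in series estimator.

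The main tool is a linearization theorem that involves no model and no functional. Consider a procedure with memory $m$, which may be nonlinear, adaptive, and randomized, and may read the data several times. At any distribution there is a linear smoother, with integrated variance of order $m/n$ up to logarithms, such that the procedure cannot detect a uniformly small perturbation that this smoother shrinks well below $n^{-1/2}$.

For densities between $1/2$ and $3/2$ we draw three conclusions.

First, in every convex symmetric model, an estimator of a strongly convex functional with error $e$ yields a density estimator with mean-square error of order $m^2e$, up to logarithms. Thus the $n^{-1/4}$ rate is essentially necessary for $\sqrt n$-consistency with little memory.

Second, in orthosymmetric models we identify the diagonal quadratic functionals with bounded weights that can be estimated at nearly the $\sqrt n$ rate with little memory. The criterion is a general form of the NHR smoothness condition on the influence function.

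Third, we identify the orthosymmetric models in which all smooth functionals can be estimated efficiently with little memory. Only linear approximation matters. Sparse models can fail the criterion even though thresholding converges faster than $n^{-1/4}$, and for a range of them we find the required memory up to logarithms.

Several literatures precede this work. Bickel and Ritov (2003) studied when one rate optimal estimator can be plugged into many functionals. McGrath and Mukherjee (2022) proved that suboptimal tuning is necessary for specified estimators in Hölder models. Balakrishnan, Kennedy, and Wasserman (2023) showed that first order correction is optimal when only the accuracy of a pilot estimator is known. Our lower bounds allow full knowledge of the model.

Memory bounds are known for particular problems, including sparse regression (Steinhardt and Duchi, 2015), uniformity testing (Diakonikolas et al., 2019), nonparametric regression (Quan and Lin, 2022), and planted structures (Garg et al., 2026). Steinhardt, Valiant, and Wager (2016) related memory and communication to statistical queries. Closest to our main theorem are Dagan and Shamir (2018), who restrict higher order correlations among the alternatives, and Raz (2017), Garg et al. (2021), and Lyu et al. (2023), who treat general learning problems but determine the sample size only up to a power. Our bound uses only second moments and a uniform bound, and is linear in the sample size, as is needed to locate the $\sqrt n$ threshold.

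Section Two gives the linearization theorem. Section Three applies it to convex models. Section Four treats quadratic functionals and Section Five smooth nonlinear ones. Section Six concludes, and proofs are in the Appendix.

## 2. Linearization of Procedures with Limited Memory

Let $\nu$ be a probability distribution on a standard Borel space, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(\nu)$. The data $z_1,\dots,z_n$, $n\ge2$, are i.i.d. with density $f=1+g$ relative to $\nu$, where $\int g\,d\nu=0$.

A *procedure* has a state of $b\ge1$ bits and reads $z_1,\dots,z_n$ in this order, one or more times. Each new state is a measurable function of the old state, the current observation, the step number, and a random element $U$ that is independent of the data. The output is a function of the last state and $U$. The *memory* $m$ is $b$ times the number of passes. Computation within a step is unrestricted. Put

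$$M=4000\,m\lceil\log_2n\rceil^2 .$$

A simple case shows what to expect. Given orthonormal functions $p_1,\dots,p_k$, a procedure can estimate $\langle g,p_1\rangle$ from the first $n/k$ observations, $\langle g,p_2\rangle$ from the next $n/k$, and so on, keeping a running summary. It cannot detect $g$ when $n\langle g,Qg\rangle$ is small, where $Q=k^{-1}\sum_\lambda p_\lambda\otimes p_\lambda$ has trace one. A general procedure can also store raw observations and compare them with later ones. The following result says that a bound of the same form still holds.

Let $\mathrm{TV}(g)$ be the total variation distance between the distributions of the output under the densities $1+g$ and $1$.

**Theorem 2.1:** *For any $\nu$ and any procedure with memory $m$ there is a positive semidefinite operator $Q$ on $L^2(\nu)$, with trace at most one, such that for all mean zero $g$ with $|g|\le1/M$,*

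$$\mathrm{TV}(g)\le\tfrac1{10}+nM\langle g,Qg\rangle. \tag{2.1}$$

The same $Q$ serves for every $g$. The smoother mentioned in the Introduction is $(MQ)^{1/2}$. If $g$ is drawn from a prior supported on such functions, with $E\langle g,u\rangle^2\le\sigma^2\|u\|_2^2$ for all $u$, then the average of $\mathrm{TV}(g)$ is at most $1/10+nM\sigma^2$. No independence structure is required of the prior.

Some bound on $|g|$ is needed. Let $\nu$ be uniform on $(x,y)\in\{0,1\}^d\times\{-1,1\}$, and consider the $2^d$ orthonormal functions $g=y(-1)^{x's}$. Gaussian elimination distinguishes each of them from zero using $O(d)$ observations and $O(d^2)$ bits, which is incompatible with (2.1).

## 3. Bias Correction in Convex Models

We now introduce a model $\Theta$ for $g$ and a functional $\mu(g)$. The space $L^2_0$ of mean zero functions is taken to be infinite dimensional.

**Assumption 1:** $\Theta\subset L^2_0$ is convex, $\Theta=-\Theta$, and $|g|\le1/2$ for all $g\in\Theta$.

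An estimator has *error* $e$ if $\Pr_g(|\hat\mu-\mu(g)|>e)\le1/4$ for all $g\in\Theta$. We call it $\sqrt n$-consistent if it has error $O(n^{-1/2})$.

**Assumption 2:** For some $c>0$ and all $g\in\Theta$, $|\mu(g)+\mu(-g)-2\mu(0)|\ge c\|g\|_2^2$.

Strongly convex functionals satisfy this condition, including the average density $\int f^2d\nu$ and $\int f\ln f\,d\nu$.

Another example is the mean of an outcome $y=\pm1$ that is missing at random. Let $z=(x,D,Dy)$, where $D$ indicates that $y$ is observed, and under $\nu$ let $x,D,y$ be independent with $D$ and $y$ fair. Take $g=(Dy+1-D)\theta(x)$, with $\theta$ in any convex symmetric class of mean zero functions bounded by $1/2$. The outcome regression is then $\theta$, the inverse propensity score is $2+\theta$, and $E[y]=\|g\|_2^2/2$.

Given an estimator $\hat g$ from the first half of the sample, the sample split form of the NHR bias corrected estimator is

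$$\tilde\mu=\mu(\hat g)+\int\delta(z,\hat g)\hat P(dz)-\langle\delta(\cdot,\hat g),\hat g\rangle. \tag{3.1}$$

Here $\hat P$ is the empirical distribution of the second half and $\delta(\cdot,g)\in L^2_0$ is the influence function.

**Theorem 3.1:** *Suppose that Assumptions 1 and 2 hold and some estimator with memory $m$ has error $e$. Then there is a minimum distance estimator $\hat g\in\Theta$, based on half of the sample, with*

$$\sup_{g\in\Theta}E_g\|\hat g-g\|_2^2\le CM^2e .$$

*If also $\|\delta(\cdot,g)\|_2\le C$ and $|\mu(g)-\mu(g')-\langle\delta(\cdot,g'),g-g'\rangle|\le C\|g-g'\|_2^2$ on $\Theta$, then $\sup_{g\in\Theta}E_g|\tilde\mu-\mu(g)|\le C(n^{-1/2}+M^2e)$.*

Higher order corrections, as in Bickel and Ritov (1988) and Robins et al. (2008), improve on (3.1) by a power of $n$ in rough models. Under these assumptions any such improvement over the best estimator of the form (3.1) requires memory that is a power of $n$. The estimator (3.1) serves here as a benchmark, and need not itself have small memory.

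## 4. Quadratic Functionals

To obtain matching bounds we assume that the model is closed under shrinkage of coefficients.

**Assumption 3:** There is an orthonormal basis $p_1,p_2,\dots$ of $L^2_0$ such that $\sum_\lambda t_\lambda g_\lambda p_\lambda\in\Theta$ whenever $\sum_\lambda g_\lambda p_\lambda\in\Theta$ and all $|t_\lambda|\le1$.

This is orthosymmetry, as in Donoho, Liu, and MacGibbon (1990). Subject to the bound in Assumption 1, it covers Besov balls defined by wavelet coefficients, anisotropic and mixed smoothness classes defined by coefficient norms, and approximately sparse models.

Consider

$$\mu(g)=\sum_\lambda\omega_\lambda g_\lambda^2,\qquad \sup_{g\in\Theta}\sum_\lambda|\omega_\lambda|g_\lambda^2<\infty, \tag{4.1}$$

where the weights may have either sign. Up to a constant, the average density has $\omega_\lambda=1$. Integrated squared derivatives have this form in the trigonometric basis.

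The plug-in series estimator with index set $\Lambda$ is $\sum_{\lambda\in\Lambda}\omega_\lambda\hat g_\lambda^2$, where $\hat g_\lambda$ is the sample mean of $p_\lambda$. Its bias has an approximation term and an own observation term. The best balance of their bounds is

$$R(n)=\inf_\Lambda\Big\{\sup_{g\in\Theta}\sum_{\lambda\notin\Lambda}|\omega_\lambda|g_\lambda^2+\frac1n\sum_{\lambda\in\Lambda}|\omega_\lambda|\Big\}. \tag{4.2}$$

For the average density, $R(n)$ has the order of the mean-square error of the best series estimator of $f$. It is the remainder that NHR obtain following their Theorem 3.2, with no undersmoothing. Deleting own observations removes the second bias term and permits a larger $\Lambda$, which is how undersmoothing helps.

**Theorem 4.1:** *Suppose that Assumptions 1 and 3 hold and $\mu$ is given by (4.1). Any estimator with memory $m$ and error $e$ satisfies*

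$$e\ge R(n)/(12M^2).$$

*There is a one-pass estimator with memory $C\ln^2n$ and error*

$$C\ln n\,\max_{1\le N\le n}(N/n)^{1/2}R(N).$$

It follows that, for any $a\le1/2$, error $n^{-a+o(1)}$ is attainable with memory $n^{o(1)}$ if and only if $R(n)\le n^{-a+o(1)}$. The estimator in the second statement never stores an estimate of the density. It multiplies sample means of randomly signed sums of basis functions, and draws new signs frequently.

The case $a=1/2$ can be expressed through the influence function. For a bounded set $S\subset L^2_0$, let $d_k(S)$ be its Kolmogorov width, the smallest worst case error of approximation by a subspace of dimension $k$. Define

$$\alpha(S)=\sup\{a\ge0:d_k(S)=O(k^{-a})\}.$$

Let $\Delta=\{2\sum_\lambda\omega_\lambda g_\lambda p_\lambda:g\in\Theta\}$ be the set of influence functions.

**Theorem 4.2:** *Under the hypotheses of Theorem 4.1, if $|\omega_\lambda|\le1$ for all $\lambda$ then the following are equivalent.*

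*(i) For every $\eta>0$ there are estimators with memory $O(n^\eta)$ and error $O(n^{-1/2+\eta})$.*

*(ii) For every $\eta>0$, $R(n)=O(n^{-1/2+\eta})$.*

*(iii) $\alpha(\Delta)\ge1/2$.*

A ball of functions of $r$ variables with $t$ derivatives has $\alpha=t/r$. Apart from the boundary case, (iii) is therefore a general form of the condition $t>r/2$ in equation (3.7) of NHR. For these functionals, smoothness of the influence function is intrinsic.

Widths measure linear approximation, and the distinction matters for sparse models. Suppose that $|p_\lambda|\le C_0$ for all $\lambda$, and let

$$\Theta=\Big\{g:\sum_\lambda\lambda^\alpha|g_\lambda|\le\frac1{2C_0}\Big\}. \tag{4.3}$$

In the trigonometric basis this is a spectral Barron class. It has $\alpha(\Theta)=\alpha$. Thresholding at a level $\tau$ of order $(\ln n/n)^{1/2}$ gives mean-square error $O(\min_k\{k\tau^2+\tau k^{-\alpha}\})=o(n^{-1/2})$. Hence (3.1) is $\sqrt n$-consistent for the average density for every $\alpha>0$. Yet when $\alpha<1/2$, Theorem 4.1 shows that the best rate with subpolynomial memory is $n^{-2\alpha/(1+2\alpha)+o(1)}$. The next result gives the memory needed to recover the $\sqrt n$ rate.

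**Theorem 4.3:** *In model (4.3) let $0<\alpha<1/2$ and $\kappa=1/(4\alpha)-1/2$. Every $\sqrt n$-consistent estimator of the average density has memory at least $cn^{\min(\kappa,1/4)}/\ln^2n$, for some $c>0$ and all large $n$. If $\alpha\ge1/3$, so that $\kappa\le1/4$, there is a $\sqrt n$-consistent one-pass estimator with memory $O(n^\kappa\ln^3n)$.*

## 5. Smooth Nonlinear Functionals

We next construct efficient estimators for general smooth functionals, which need not be integrals of a function of the density. As in NHR, smoothness may refer to a norm $\|\cdot\|\ge\|\cdot\|_2$. We take it to be the norm of a Banach space of mean zero functions that contains $\Theta$ and an orthonormal basis $(p_\lambda)$ of $L^2_0$. In this Section, block $j\ge0$ consists of the indices $2^j\le\lambda<2^{j+1}$, and $g_j$ is the projection of $g$ on that block.

**Assumption 4:** For some $\alpha>1/4$ and $c>0$, all $g\in\Theta$ satisfy $|g|\le1/2$, $\|g_j\|_2\le C2^{-\alpha j}$, and $\|g_j\|\le C2^{-cj}$. For independent random signs $\varepsilon_\lambda$,

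$$E\Big\|\sum_{\lambda\text{ in block }j}\varepsilon_\lambda p_\lambda\Big\|^2\le C(j+1)2^j .$$

The last condition is automatic for the $L^2$ norm. It holds for the supremum norm with the usual wavelet and trigonometric bases.

**Assumption 5:** $\mu$ is infinitely Fréchet differentiable on the set of points within some fixed positive $\|\cdot\|$-distance of $\Theta$. On that set $|D\mu[u]|\le C\|u\|_2$ and, for $q\ge2$,

$$|D^q\mu[u_1,\dots,u_q]|\le C_q\|u_1\|\cdots\|u_{q-2}\|\,\|u_{q-1}\|_2\|u_q\|_2 .$$

With the supremum norm this includes entropy and other smooth integral functionals. Let $\delta(\cdot,g)$ represent $D\mu$ at $g$, and put $\psi(z)=\delta(z,g)-E_g[\delta(z,g)]$.

**Theorem 5.1:** *If Assumptions 4 and 5 hold, then for every $\eta>0$ there is a one-pass estimator with memory $O(n^{\max\{1/(2\alpha)-1,\,0\}+\eta})$ such that, uniformly in $g\in\Theta$,*

$$\sqrt n(\hat\mu-\mu(g))=\sum_{i=1}^n\psi(z_i)/\sqrt n+o_p(1). \tag{5.1}$$

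Thus the estimator is efficient in the nonparametric model. It stores only a crude pilot estimate, which may converge much more slowly than $n^{-1/4}$. The terms of a Taylor expansion around the pilot are estimated with random signs, as in Section Four.

Combining this construction with linearization characterizes the models.

**Theorem 5.2:** *Under Assumptions 1 and 3 the following are equivalent.*

*(i) $\alpha(\Theta)\ge1/2$.*

*(ii) For every $\eta>0$, every functional satisfying Assumption 5 with the $L^2$ norm has a one-pass estimator with memory $O(n^\eta)$ that satisfies (5.1) uniformly on $\Theta$.*

*(iii) For every $\eta>0$, the average density has a $\sqrt n$-consistent estimator with memory $O(n^\eta)$.*

*Furthermore, suppose that $\alpha=\alpha(\Theta)<1/2$ and $\kappa<(1-2\alpha)/(4+8\alpha)$. Then any $\sqrt n$-consistent estimator of any functional satisfying Assumption 2 has memory exceeding $n^\kappa$ for infinitely many $n$.*

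The best series estimator with $k$ terms has worst case mean-square error of order $d_k(\Theta)^2+k/n$. So (i) says that a series estimator attains the rate $n^{-1/4+o(1)}$. For densities of $r$ variables with $s$ derivatives it reads $s\ge r/2$, which is the boundary of condition (2.10) of NHR for functionals without derivatives.

## 6. Conclusion

NHR derived their conditions by studying linear smoothers. We have shown that linear smoothers control the response of every procedure with little memory to uniformly small perturbations. In bounded orthosymmetric models this makes the NHR conditions necessary as well as sufficient, up to subpolynomial factors, in the senses of Theorems 4.2 and 5.2.

The results have limits. The general lower bounds lose a factor $M^2$, so they identify when subpolynomial memory suffices but not how much is needed otherwise. We determined that amount only in the range covered by Theorem 4.3. Without orthosymmetry we have the necessary condition of Theorem 3.1 and the sufficient condition of Theorem 5.1, and have not shown that they agree. Theorem 4.2 does not cover nondiagonal functionals, such as the inner product of two functions of unequal smoothness.

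## Appendix: Proofs of Theorems

The letters $c$ and $C$ denote positive constants whose values may change.

**Proof of Theorem 2.1:** The proof uses the rectangle property from communication complexity, a truncation of likelihood ratios in the spirit of Raz (2017), and an entropy bound on a trace like those of Barnes, Han, and Özgür (2020). We apply them recursively on dyadic intervals of the sample.

Fix $U$. It suffices to treat the resulting deterministic procedure and then average $Q$ over $U$. Let $D=\lceil\log_2n\rceil$, $N=2^D$, and $\gamma=1/(20D)$, so that $(1+\gamma)^D\le2$. Add ignored observations to make the sample size $N$. All expectations are under $\nu^N$.

*Step 1: Transcripts.* For a dyadic interval $B\subset\{1,\dots,N\}$, let $\Pi_B$ list the states on entering and leaving $B$ in every pass. It takes at most $4^m$ values. For a value $\pi$, let $A_B(\pi)$ be the set of $z_B=(z_i)_{i\in B}$ that carry each listed entering state to the corresponding leaving state.

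The event $\{\Pi_B=\pi\}$ is the intersection of $\{z_B\in A_B(\pi)\}$ with the event that the other observations carry the initial state and the listed leaving states to the succeeding entering states. The latter event does not involve $z_B$. So, given $\Pi_B=\pi$, the distribution of $z_B$ is $\nu^B$ conditioned on $A_B(\pi)$.

Let $B0$ and $B1$ be the left and right halves of $B$. The pair $(\Pi_{B0},\Pi_{B1})$ determines $\Pi_B$. By the same factorization, given this pair, $z_{B0}$ and $z_{B1}$ are independent, and each has its conditional distribution given its own transcript. Therefore

$$L_B=E\Big[\prod_{i\in B}(1+g(z_i))\,\Big|\,\Pi_B\Big]\quad\text{satisfies}\quad L_B=E[L_{B0}L_{B1}\mid\Pi_B]. \tag{A.1}$$

For the whole sample $B^*$, the transcript determines the output and has likelihood ratio $L_{B^*}$. Hence $\mathrm{TV}(g)\le E(1-L_{B^*})_+$.

*Step 2: A clipped recursion.* For a singleton put $S_{\{i\}}=g(z_i)$. Working upward, define

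$$L'_B=1+E[S_B\mid\Pi_B],\qquad S_B=S_{B0}+\tilde L_{B0}S_{B1},$$

where $\tilde L_B$ is the point of $[1-\gamma,1+\gamma]$ nearest to $L'_B$. Expanding the recursion gives

$$S_B=\sum_{i\in B}W_ig(z_i),\qquad0\le W_i\le2. \tag{A.2}$$

Here $W_i$ is a product of at most $D$ factors $\tilde L_{B'}$, for intervals $B'\subset B$ that end before $i$. Each such $\Pi_{B'}$ is determined by the entering states in $\Pi_B$ and the observations in $B$ before $i$. Thus $W_i$ is a function of $\Pi_B$ and those earlier observations, however many passes are made.

In particular $S_B$ is a function of $(\Pi_B,z_B)$. Step 1 then gives $L'_B=E[L'_{B0}+\tilde L_{B0}(L'_{B1}-1)\mid\Pi_B]$, or

$$L'_B=E\big[\tilde L_{B0}\tilde L_{B1}+(L'_{B0}-\tilde L_{B0})+\tilde L_{B0}(L'_{B1}-\tilde L_{B1})\,\big|\,\Pi_B\big]. \tag{A.3}$$

Let $c_B=E|L'_B-\tilde L_B|$ and $d_B=E(\tilde L_B-L_B)_++c_B$. Because $L_{B0}$ and $L_{B1}$ are nonnegative,

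$$\tilde L_{B0}\tilde L_{B1}-L_{B0}L_{B1}\le(1+\gamma)\big[(\tilde L_{B0}-L_{B0})_++(\tilde L_{B1}-L_{B1})_+\big].$$

With (A.1) and (A.3) this yields $E(L'_B-L_B)_+\le(1+\gamma)(d_{B0}+d_{B1})$. Consequently

$$d_B\le(1+\gamma)(d_{B0}+d_{B1})+2c_B .$$

For singletons $L'_B=L_B$, so $d_B\le2c_B$. Iterating, and using $\tilde L_{B^*}\ge1-\gamma$,

$$\mathrm{TV}(g)\le\gamma+4\sum_Bc_B. \tag{A.4}$$

*Step 3: The clipping errors.* Let $H_B=-\ln\nu^B(A_B(\Pi_B))$. Since $\Pr(\Pi_B=\pi)\le\nu^B(A_B(\pi))$, the mean of $H_B$ is at most the entropy of $\Pi_B$, and

$$E[H_B]\le2m,\qquad\Pr(H_B>t)\le4^m\exp(-t). \tag{A.5}$$

Let $1+u_i$ be the conditional density of $z_i$ given $\Pi_B$ and the earlier observations in $B$. It does not depend on $g$. With $\phi(u)=(1+u)\ln(1+u)-u$, the chain rule for relative entropy gives

$$H_B=\sum_{i\in B}E\Big[\int\phi(u_i)d\nu\,\Big|\,\Pi_B\Big].$$

Split $u_i$ into $u_i'=u_i1(u_i\le1)$ and $u_i''=u_i1(u_i>1)$. We have $\phi(u)\ge u^2/3$ on $[-1,1]$ and $\phi(u)\ge u/3$ for $u>1$. So

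$$\sum_{i\in B}E\Big[\|u_i'\|_2^2+\int u_i''d\nu\,\Big|\,\Pi_B\Big]\le3H_B. \tag{A.6}$$

Define $Q_B=\sum_{i\in B}E[u_i'\otimes u_i']$. Its trace is at most $6m$.

By the measurability of $W_i$, we have $L'_B-1=\sum_{i\in B}E[W_i\langle g,u_i\rangle\mid\Pi_B]$. By (A.2), (A.6), and $|g|\le1/M$,

$$|L'_B-1|\le X_B+\frac{6H_B}M,\qquad X_B=2\sum_{i\in B}E\big[|\langle g,u_i'\rangle|\,\big|\,\Pi_B\big].$$

The Cauchy-Schwarz inequality gives $E[X_B^2]\le4|B|\langle g,Q_Bg\rangle$. Also $(x-\gamma/2)_+\le x^2/(2\gamma)$ and $\gamma M/12\ge2m+D$. Hence, by (A.5),

$$c_B\le E\Big(X_B-\frac\gamma2\Big)_++\frac6M E\Big(H_B-\frac{\gamma M}{12}\Big)_+\le\frac{2|B|}\gamma\langle g,Q_Bg\rangle+\frac6{MN}.$$

There are fewer than $2N$ intervals, so (A.4) becomes

$$\mathrm{TV}(g)\le\gamma+\frac{48}M+nM\langle g,Qg\rangle,\qquad Q=\frac8{\gamma nM}\sum_B|B|Q_B .$$

Finally $\gamma+48/M\le1/10$. Since $\sum_B|B|=N(D+1)\le4nD$, the trace of $Q$ is at most $3840mD^2/M\le1$. QED.

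**Lemma A.1:** *Suppose that Assumption 1 holds and $|\mu(g)+\mu(-g)-2\mu(0)|\ge V(g)$ on $\Theta$, where $V(tg)=t^2V(g)$. If an estimator with memory $m$ has error $e$, then for $Q$ from Theorem 2.1 and all $g\in\Theta$,*

$$V(g)\le4M^2e\,(1+n\langle g,Qg\rangle).$$

Proof: If $|\mu(g)-\mu(0)|>2e$ then $\mathrm{TV}(g)\ge1/2$. So Theorem 2.1 implies that, for $g\in\Theta$,

$$|g|\le1/M\ \text{ and }\ nM\langle g,Qg\rangle\le1/3\quad\Longrightarrow\quad|\mu(g)-\mu(0)|\le2e. \tag{A.7}$$

Given $g\in\Theta$, apply this to $\pm tg$, where $t^{-2}=M^2+3nM\langle g,Qg\rangle$. Then $t^2V(g)\le4e$, and the conclusion follows from $M\ge3$. QED.

**Proof of Theorem 3.1:** Compress $Q$ to $L^2_0$ and write $Q=\sum_lq_l\,\varphi_l\otimes\varphi_l$, with the $\varphi_l$ orthonormal. Let $\bar\varphi_l$ be the mean of $\varphi_l$ over the first half of the sample, and put

$$d(g')^2=\sum_lq_l(\bar\varphi_l-\langle g',\varphi_l\rangle)^2 .$$

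Since $f\le3/2$ and $\sum_lq_l\le1$, we have $E_g[d(g)^2]\le C/n$. From a countable dense subset of $\Theta$ choose $\hat g$ to minimize $d$ within $n^{-1/2}$. Then

$$\|Q^{1/2}(\hat g-g)\|_2\le2d(g)+n^{-1/2}.$$

Apply Lemma A.1 to $(\hat g-g)/2\in\Theta$, with $V=c\|\cdot\|_2^2$, and take expectations to obtain the first conclusion. Given $\hat g$, the estimator $\tilde\mu$ has bias at most $C\|\hat g-g\|_2^2$ and variance at most $C/n$, which gives the second. QED.

Two conventions apply to the upper bounds. First, random signs are four-wise independent, as in Alon, Matias, and Szegedy (1999). A vector of polynomially many such signs is stored in $O(\ln n)$ bits, and $E(\sum\varepsilon_\lambda x_\lambda)^4\le3(\sum x_\lambda^2)^2$.

Second, each stored real number is charged $O(\ln n)$ bits. Our algorithms evaluate polynomially many functions, each having polynomially bounded $L^2$ norm and chosen independently of the observation at which it is evaluated. By Markov's inequality all these values are at most $n^C$, except with probability $1/(8n)$. The outputs are formed from them by sums, products of bounded degree, and soft thresholding. Rounding to a sufficiently large negative power of $n$ therefore changes each output by at most $1/n$.

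**Proof of Theorem 4.1:** Use Lemma A.1 with $V=2|\mu|$. Put $E_0=4M^2e$, $q_\lambda=\langle p_\lambda,Qp_\lambda\rangle$, and $\Lambda=\{\lambda:nE_0q_\lambda>|\omega_\lambda|\}$. Then $\sum_\Lambda|\omega_\lambda|\le nE_0$.

Let $I$ be the set of indices outside $\Lambda$ with positive weight. For $g\in\Theta$, apply the Lemma to $\sum_I\varepsilon_\lambda g_\lambda p_\lambda\in\Theta$ and average over independent signs. This gives

$$2\sum_I|\omega_\lambda|g_\lambda^2\le E_0+nE_0\sum_Iq_\lambda g_\lambda^2\le E_0+\sum_I|\omega_\lambda|g_\lambda^2 .$$

The same holds for negative weights. Thus $R(n)\le3E_0$, proving the first statement.

For the second, rescale the weights so that $\max_{N\le n}\sqrt N R(N)=1$. (If this maximum is zero then $\mu=0$.) For each power of two $N\le n/2$, choose $\Lambda_N$ attaining (4.2) at $N$ within a factor two. Let $B_N$ consist of the indices in $\Lambda_N$ that belong to no earlier set. Then

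$$\sum_{B_N}|\omega_\lambda|\le2NR(N),\qquad\sum_{B_N}|\omega_\lambda|g_\lambda^2\le2R(N/2), \tag{A.8}$$

where for $N=1$ the second bound is $2R(1)$, because $g_\lambda^2\le1$.

Indices in no block contribute $O(n^{-1/2})$ to $\mu$. Those with $|\omega_\lambda|<1/n$ contribute at most $1/n$. Discard both kinds, so that each block has at most $2n^{3/2}$ indices.

For block $B_N$, divide the sample into $\lfloor n/(2N)\rfloor$ rounds of $2N$ observations. In each round draw new signs and form

$$u=\sum_{B_N}\varepsilon_\lambda|\omega_\lambda|^{1/2}p_\lambda,\qquad u^*=\sum_{B_N}\varepsilon_\lambda\,\mathrm{sgn}(\omega_\lambda)|\omega_\lambda|^{1/2}p_\lambda .$$

Let $Y$ be the mean of $u$ over the first $N$ observations times the mean of $u^*$ over the other $N$. Then $E[Y]=\sum_{B_N}\omega_\lambda g_\lambda^2$. By the fourth moment bound and (A.8),

$$E[Y^2]\le C\Big(\sum_{B_N}|\omega_\lambda|g_\lambda^2+\frac1N\sum_{B_N}|\omega_\lambda|\Big)^2\le\frac CN .$$

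The average over rounds therefore has variance at most $C/n$. Run all blocks simultaneously and add the results. The sum has standard deviation at most $C\ln n/\sqrt n$, and each of the $O(\ln n)$ blocks uses $O(\ln n)$ bits. Chebyshev's inequality completes the proof. QED.

**Proof of Theorem 4.2:** Statements (i) and (ii) are equivalent by Theorem 4.1.

Assume (ii), and fix a small $\eta>0$ and an integer $k$. Form the blocks in (A.8) for all powers of two $N\le k^2$. In $B_N$ keep the indices with $|\omega_\lambda|>\sqrt N/k$. At most $Ck^{1+2\eta}$ indices are kept in all.

The remaining indices of $B_N$ contribute at most $CN^\eta/k$ to $\sum\omega_\lambda^2g_\lambda^2$. Those in no block contribute at most $Ck^{-1+2\eta}$, because $|\omega_\lambda|\le1$. Hence $\alpha(\Delta)\ge(1-2\eta)/(2+4\eta)$, and (iii) follows on letting $\eta\to0$.

Now assume (iii), and fix $0<a<1/2$. For each $k$ there is an orthogonal projection $P$ of rank at most $k$ with $\|\delta-P\delta\|_2^2\le Ck^{-2a}$ on $\Delta$. Averaging over sign changes gives

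$$\sum_\lambda(1-\langle p_\lambda,Pp_\lambda\rangle)\delta_\lambda^2\le Ck^{-2a}.$$

The set $I_k=\{\lambda:\langle p_\lambda,Pp_\lambda\rangle>1/2\}$ has at most $2k$ elements, and $\sum_{\lambda\notin I_k}\omega_\lambda^2g_\lambda^2\le Ck^{-2a}$.

Let $G_j=I_{2^j}\setminus\bigcup_{i<j}I_{2^i}$, and let $J$ be the least integer with $2^{aJ}\ge\sqrt n$. By the Cauchy-Schwarz inequality, the indices outside $G_0,\dots,G_J$ contribute $O(n^{-1/2})$ to $\sum|\omega_\lambda|g_\lambda^2$.

For $j\le J$, put $\lambda\in G_j$ into $\Lambda$ when $|\omega_\lambda|\le\theta_j=\sqrt n\,2^{-j(a+1/2)}$. The contribution of $G_j$ to (4.2) is at most

$$C\big(2^{-2aj}/\theta_j+2^j\theta_j/n\big)\le Cn^{-1/2}2^{j(1/2-a)}.$$

Summing gives $R(n)\le Cn^{-1/2+(1/2-a)/(2a)}$, and (ii) follows on letting $a\to1/2$. QED.

**Proof of Theorem 4.3:** Suppose the error is $e=Cn^{-1/2}$, and put $t=(3e)^{1/2}$. Then $tp_\lambda\in\Theta$ for all $\lambda\le k$, where $k\ge cn^{1/(4\alpha)}$. One of these indices has $\langle p_\lambda,Qp_\lambda\rangle\le1/k$. Since $\mu(tp_\lambda)-\mu(0)=3e$, (A.7) forces either $C_0t>1/M$ or $nMt^2/k>1/3$. Thus $M\ge c\min(n^{1/4},n^\kappa)$.

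For the upper bound put $K=n^{1/(4\alpha)}$ and $\ell=\lceil n^\kappa\ln n\rceil$. Indices above $K$ contribute $O(K^{-2\alpha})=O(n^{-1/2})$. Estimate the first $\ell$ coefficients from the whole sample and sum their squares. The error of this part is $O_p(n^{-1/2}+\ell/n)=O_p(n^{-1/2})$.

Divide the other indices into ranges $(k,2k]$, with $k=\ell,2\ell,\dots$ and $k\le K$. Process each range in $k/\ell$ consecutive groups of $\ell$ indices, giving each group $\lfloor n\ell/k\rfloor$ observations. By Hoeffding's inequality, with probability tending to one every coefficient is estimated within $\tau_k=C\{k\ln n/(n\ell)\}^{1/2}$.

Soft threshold each estimate at $\tau_k$ and add its square to a running total. The error for index $\lambda$ is at most $4\tau_k|g_\lambda|$. So the total error is at most

$$C\sum_k\tau_kk^{-\alpha}\le C\{K^{1-2\alpha}\ln n/(n\ell)\}^{1/2}\le Cn^{-1/2},$$

since $K^{1-2\alpha}=n^\kappa$. The $O(\ln n)$ ranges run simultaneously, and each uses $O(\ell\ln n)$ bits. QED.

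**Proof of Theorem 5.1:** We estimate Taylor terms with independent copies of each factor, as in Koltchinskii and Li (2023), and let the batch size depend on the block, as in multilevel Monte Carlo (Giles, 2008).

*Step 1: Tuning.* Fix a small $\zeta>0$. Choose $j_0$ and $J$ with $2^{j_0}\asymp n^\zeta$ and $K=2^J\asymp n^{(1+\zeta)/(4\alpha)}$. Put

$$k_j=2^j,\qquad a_j=2^{-\alpha\max(j,j_0)},\qquad W=\max(1,K^{1-2\alpha}),\qquad\ell=\lceil n^{2\zeta}W^2\rceil .$$

Call a quantity *small* if it is $O(n^{-c})$ uniformly, for some $c>0$. For $j\le J$ we have $k_ja_j^2\le W$. Since $\alpha>1/4$, when $\zeta$ is small enough the quantities

$$a_j,\qquad k_ja_j^4,\qquad K/n,\qquad W^2/\ell,\qquad K^2/(n\ell) \tag{A.9}$$

are all small. For the last, note that $K^2/n\asymp n^\zeta K^2a_J^4\le n^\zeta W^2$.

*Step 2: The pilot and the expansion.* Let $\bar g$ be the rounded series estimator on the blocks $j<j_0$, computed from the first $\lceil\sqrt n\rceil$ observations. With probability tending to one, its $L^2$ error on those blocks is at most $n^{-1/8}$. Condition on such a pilot, and put $h=g-\bar g$.

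Let $u_j^\circ$ denote the sum over block $j$ with fully independent signs. Any $v$ in that block equals $E[\langle v,u_j^\circ\rangle u_j^\circ]$, so $\|v\|^2\le C(j+1)k_j\|v\|_2^2$. With Assumption 4 it follows that $\sum_j\|h_j\|$ is small and $\|\sum_{i\ge j}h_i\|_2\le Ca_j$.

Write $T_q=D^q\mu(\bar g)$. For a large enough fixed $q^*$,

$$\mu(g)=\mu(\bar g)+\sum_{q=1}^{q^*}T_q[h,\dots,h]/q!+o(n^{-1/2}).$$

Estimate $T_1[h]$ as in (3.1), using all observations after the pilot. Since $\|\delta(\cdot,\bar g)-\delta(\cdot,g)\|_2\le C\|h\|_2\to0$, the error is $\sum_i\psi(z_i)/n+o_p(n^{-1/2})$. It remains to estimate each term with $q\ge2$ within $o_p(n^{-1/2})$.

Expand each argument in blocks and sort the block indices. Terms with at least two indices above $J$ sum to $O(a_J^2)=o(n^{-1/2})$. The others form $O(\ln^{q-1}n)$ terms

$$T_q[h_{j_1},\dots,h_{j_{q-1}},Ph],\qquad j_1\le\dots\le j_{q-1}=j\le J. \tag{A.10}$$

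Here $Ph=c'h_j+c''\sum_{i>j}h_i$, where $c'$ and $c''$ are multinomial coefficients determined by $j_1,\dots,j_{q-1}$. The operator $P$ is bounded and self-adjoint, and $\|Ph\|_2\le Ca_j$.

*Step 3: An unbiased estimator of (A.10).* Use rounds consisting of $q$ batches of

$$N=\min\{\lceil k_j/a_j^2\rceil,\lfloor n/(2q)\rfloor\}$$

observations. In batch $s<q$, draw $\ell$ independent randomly signed sums $u_1,\dots,u_\ell$ over block $j_s$. With $\bar u_l$ the batch mean of $u_l$, set

$$\xi_s=\ell^{-1}\sum_{l=1}^\ell(\bar u_l-\langle u_l,\bar g\rangle)\,u_l .$$

This function is stored in $O(\ell\ln n)$ bits. Let $t$ represent $T_q[\xi_1,\dots,\xi_{q-1},\cdot\,]$ in $L^2_0$. Let $Y$ be the mean of $Pt$ over the last batch, minus $\langle Pt,\bar g\rangle$. The $\xi_s$ are independent with means $h_{j_s}$, so $Y$ is unbiased for (A.10).

*Step 4: Its variance.* Write $i=j_s$. Conditioning on the data in batch $s$ and using the fourth moment bound shows that the covariance of $\xi_s$ is at most $\sigma_i^2$ times the identity on block $i$, where

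$$\sigma_i^2=C\{(a_i^2+k_i/N)/\ell+1/N\}.$$

By Assumption 4,

$$v_i^2=E\|\sigma_iu_i^\circ\|^2\le C\ln n\,\{W/\ell+(k_j^2/\ell+k_j)/N\}. \tag{A.11}$$

This is small, by (A.9) and $1/N\le a_j^2/k_j+C/n$.

The mean-square norm of a Hilbert space valued linear function of a random vector is monotone in the second moment matrix of that vector. By independence, in bounding second moments we may therefore replace $\xi_s-h_{j_s}$ by $\sigma_iu_i^\circ$, and $\xi_s$ by $h_{j_s}+\sigma_iu_i^\circ$, one argument at a time and with independent signs. Both replacements have small mean-square $\|\cdot\|$-norm.

It follows from Assumption 5 that $E\|Pt\|_2^2$ is small. So $N$ times the variance contributed by the last batch is small.

The rest of $Y-E[Y]$ is the telescoping sum, over $s<q$, of

$$T_q[\xi_1,\dots,\xi_{s-1},\ \xi_s-h_{j_s},\ h_{j_{s+1}},\dots,h_{j_{q-1}},\ Ph].$$

For $s=q-1$, apply the covariance bound to argument $q-1$, and then Assumption 5 to its representer. The second moment is at most $C\sigma_j^2a_j^2$. For $s<q-1$, Assumption 5 bounds the second moment by $Cv_{j_s}^2a_j^4$. Since $N\le2k_j/a_j^2$, (A.11) and the formula for $\sigma_j^2$ give

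$$N\sigma_j^2a_j^2\le C(W/\ell+a_j^2),\qquad Nv_{j_s}^2a_j^4\le C\ln n\,(W^2/\ell+k_ja_j^4).$$

Both are small, so $N\,\mathrm{Var}(Y)$ is small.

There are at least $cn/N$ rounds, so their average has variance $O(n^{-1-c})$. Run all terms (A.10) simultaneously. Their number is polylogarithmic, so their total error is $o_p(n^{-1/2})$. The memory is at most $(n^\zeta+\ell)\ln^Cn$, which has the stated order when $\zeta$ is small. QED.

**Proof of Theorem 5.2:** Assume (i), and take any $a\in(1/4,1/2)$. For $j=0,1,\dots$, list a basis of a subspace of dimension $2^j$ that approximates $\Theta$ within $C2^{-aj}$, followed by one element of a dense sequence in $L^2_0$. Orthonormalizing this list gives a basis for which Assumption 4 holds, with the $L^2$ norm and exponent $a$. Theorem 5.1, with $a$ near $1/2$, gives (ii). Statement (iii) follows from (ii).

Now let $\mu$ satisfy Assumption 2. The first part of the proof of Theorem 4.1 uses only Lemma A.1. So it gives $R(n)\le CM^2e$, where $R(n)$ has unit weights.

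Suppose that $e=O(n^{-1/2})$ and $m=O(n^\kappa)$ with $\kappa<1/4$. Then $R(n)=O(n^{-\beta})$ for every $0<\beta<1/2-2\kappa$. Thus a subspace of dimension $O(n^{1-\beta})$ approximates $\Theta$ with squared error $O(n^{-\beta})$. It follows that $\alpha=\alpha(\Theta)\ge\beta/(2-2\beta)$, and hence

$$\alpha\ge\frac{1-4\kappa}{2+8\kappa}.$$

Letting $\kappa\to0$ shows that (iii) implies (i). When $\alpha<1/2$ the display is equivalent to $\kappa\ge(1-2\alpha)/(4+8\alpha)$, which proves the last statement. QED.
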